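\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\un}{\underline{n}}
\newcommand{\uk}{\underline{k}}
\newcommand{\vy}{\underline{y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A Sharp Computational Threshold for the Likelihood of\\ Multivariate Phase Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise von Mises graphical models describe phase relationships among coupled oscillators, including traveling waves. They can be fitted without their partition function, but likelihood evaluation and M-ary hypothesis testing require it. This paper locates the coupling strength at which it becomes intractable. Consider graphs of maximum degree $d\ge3$, couplings at most $\beta$, and arbitrary phase offsets. If $(d-1)I_1(\beta)/I_0(\beta)<1$, we give a deterministic fully polynomial-time approximation scheme. If $(d-1)I_1(\beta)/I_0(\beta)>1$, we show that approximation within an exponentially large factor is NP-hard, even when every offset is arbitrarily small. A randomized version of the algorithm needs no degree bound. The algorithms rest on a comparison principle: every term in the logarithm of the partition function is dominated by the corresponding term for a gas of disjoint cycles with negative weights. These results give the frustrated XY model a computational phase transition of the kind known for binary spins.
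\end{abstract}

\section{Introduction}

Recordings from the brain and the gut are often summarized by the phases of many oscillators, and a common scientific question is which of several spatial patterns produced them. A standard model for such data places a von Mises interaction, with a coupling and a phase offset, on each edge of a graph \cite{cadieu,klein}. In physics this is the frustrated XY model. Perley and Coleman used it to describe traveling waves and fitted it by interaction screening, which avoids the partition function \cite{perley}. The partition function returns when fitted models are compared. In their binary experiment the full model outperformed its Chow-Liu tree, yet their M-ary test was run only on trees, and they identify the likelihood of the full model as the obstacle. This leaves two questions:
\begin{enumerate}
\item For which couplings can the likelihood be evaluated efficiently, whatever the graph and the offsets?
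\item Outside that range, is the difficulty inherent in the problem?
\end{enumerate}

Earlier work on the first question requires weak couplings or no offsets. Let $d$ be the maximum degree and $\beta$ the maximal coupling. A general theorem of Barvinok \cite{barvinok24}, combined with Taylor approximation of the log partition function \cite{barvinok16,patelregts}, gives an algorithm when $d\beta<1/6$. For offsets in $\{0,\pi\}$, the log-Sobolev inequality of Bauerschmidt and Bodineau applies when $d\beta<1$ \cite{bb}. When all offsets vanish, Miao gives polynomial-time counting and sampling at every fixed $\beta$ \cite{miao}. For $d\ge8$ Miao also gives an almost linear-time sampler up to the value $\beta_d$ defined by
\begin{equation}
(d-1)\frac{I_1(\beta_d)}{I_0(\beta_d)}=1, \label{eq:threshold}
\end{equation}
which is the robust phase transition of Pemantle and Steif on the $d$-regular tree \cite{pemantle}. These two algorithms use expansions with positive weights. Offsets make the weights complex.

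The second question has a well-known answer for antiferromagnetic binary spins. Approximation is easy below the uniqueness threshold of the tree \cite{weitz,sst} and hard above it \cite{sly,slysun}. The algorithms reduce a graph to its tree of self-avoiding walks, a step that is special to two states. The hardness proofs use gadgets with two ordered states, whereas a synchronized network of oscillators has a whole circle of them. We know of no earlier pair of matching results for a model with a continuous symmetry.

In this work, we show that $\beta_d$ is the computational threshold of the phase model for every $d\ge3$. Below it, the likelihood has a deterministic fully polynomial-time approximation scheme (Theorem~\ref{thm:alg}). Above it, even an exponentially crude approximation is NP-hard (Theorem~\ref{thm:hard}). For the algorithm, we write the model as a gas of loops with pairwise exclusion, in such a way that giving each loop the sign $-1$ cancels every configuration that visits a node twice. Loop expansions of spin systems are classical \cite{bfs}, and a representation of the XY model by marked polymers with pairwise exclusion appears in \cite[Section 5]{miao}, where it is used for sampling. The cancellation is the mechanism that links the $O(-2)$ model to loop-erased walks \cite{wiese,helmuth}. Our contribution is to turn it into a bound that loses nothing at any degree. For comparison, the polymer analysis of the Ising model in \cite{prs} reaches the tree threshold only as the degree or the girth tends to infinity. For hardness, we follow the gadget strategy of \cite{sly,slysun}, but use correlation inequalities in place of a description of the ordered states.

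In Section~\ref{sec:model}, we define the model and record the facts we use. In Section~\ref{sec:loops}, we control the corrections that cycles make to the partition function of a tree. In Section~\ref{sec:sync}, we construct synchronized networks above the threshold. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:discussion} discusses their scope.

\section{The Likelihood of a Multivariate Phase Model}\label{sec:model}

\subsection{Preliminaries}

Let $I_n$ be the modified Bessel function of order $n$. Put $A_n(\kappa)=I_n(\kappa)/I_0(\kappa)$ and $A=A_1$. The function $A$ increases from $0$ to $1$, and
\begin{equation}
\frac{e^{\kappa\cos\theta}}{I_0(\kappa)}=\sum_{n\in\mathbb Z}A_{|n|}(\kappa)e^{in\theta}. \label{eq:fourier}
\end{equation}
For a vector $\un$ of nonnegative integers, $|\un|$ is the sum of its entries and $x^{\un}$ is the corresponding monomial.

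\begin{definition}[Approximation Scheme]
An FPTAS for a positive quantity $Z$ is a deterministic algorithm that returns $\log Z$ within $\epsilon$, in time polynomial in the input size and $1/\epsilon$. An FPRAS is a randomized algorithm that does so with probability at least $3/4$. Running times count arithmetic operations and evaluations of elementary and Bessel functions.
\end{definition}

\begin{definition}[Domination]
For formal power series $F$ and $G$, we write $F\preceq G$ if the absolute value of each coefficient of $F$ is at most the corresponding coefficient of $G$.
\end{definition}

\begin{definition}[Polymer Model]
A polymer model consists of a measure $\omega$ on a space of polymers, a nonconstant monomial $x^\gamma$ for each polymer $\gamma$, and a symmetric compatibility relation. The polymers of each degree have finite total measure. For $\sigma=\pm1$, define the formal series
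\[
\cZ_\sigma(x)=\sum_{m\ge0}\frac{\sigma^m}{m!}\int \mathbf 1\{\gamma_1,\dots,\gamma_m\text{ are pairwise compatible}\}\prod_{l=1}^m x^{\gamma_l}\,d\omega(\gamma_l).
\]
\end{definition}

We use the following two classical results.

\begin{proposition}[Mayer Expansion {\cite[Chapter 4]{ruelle}, \cite[Section 2]{scottsokal}}]\label{prop:mayer}
As a formal series,
\[
\log\cZ_\sigma=\sum_{m\ge1}\frac{\sigma^m}{m!}\int\phi(\gamma_1,\dots,\gamma_m)\prod_{l=1}^m x^{\gamma_l}\,d\omega(\gamma_l),
\]
where $\phi$ depends only on which pairs are compatible, and $(-1)^{m-1}\phi\ge0$. Hence $\log\cZ_1\preceq-\log\cZ_{-1}$, and adding polymers to a model can only increase the coefficients of $-\log\cZ_{-1}$.
\end{proposition}

\begin{proposition}[Ginibre's Inequality \cite{ginibre}]\label{prop:ginibre}
Let the phases $Y_v$ have density proportional to $\exp(\sum_{uv}\kappa_{uv}\cos(y_v-y_u)+\sum_vh_v\cos y_v)$, with all $\kappa_{uv},h_v\ge0$. Then each $\E[\cos Y_w]$ is nondecreasing in every $\kappa_{uv}$ and every field $h_v$.
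\end{proposition}

\subsection{The Pairwise Model and Its Partition Function}

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,p\}$, with couplings $\kappa_{uv}=\kappa_{vu}>0$ and offsets $\mu_{uv}=-\mu_{vu}$ on its edges. The \emph{phase model} is the density
\begin{equation}
f(\vy)=\frac1Z\exp\Big(\sum_{uv\in E}\kappa_{uv}\cos(y_v-y_u-\mu_{uv})\Big),\qquad \vy\in[-\pi,\pi)^p. \label{eq:model}
\end{equation}
The exponent is explicit, so evaluating the likelihood amounts to evaluating $Z$.

It will help to allow a second type of edge. Give each edge $e$ a kernel $g_e(\theta)=\sum_{n\in\mathbb Z}\hat g_e(|n|)e^{in\theta}$ that is either \emph{von Mises}, with $\hat g_e(n)=A_n(\kappa_e)$, or \emph{wrapped Cauchy}, with $\hat g_e(n)=\tau^n$ for some $0<\tau<1$. Let $t_e=\hat g_e(1)$ be its mean resultant length, put $t_{uv}=0$ for non-edges, and define
\[
\Xi=\int\prod_{uv\in E}g_{uv}(y_v-y_u-\mu_{uv})\frac{d\vy}{(2\pi)^p}.
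\]
When all kernels are von Mises, \eqref{eq:fourier} gives
\begin{equation}
Z=\Xi\cdot(2\pi)^p\prod_{e\in E}I_0(\kappa_e). \label{eq:ZXi}
\end{equation}
On a tree $\Xi=1$. Thus $\log\Xi$ is the correction that cycles make to the formula used for Chow-Liu models.

\subsection{Useful Properties of the Partition Function}

\subsubsection{Bessel Ratios Count Distinct Channels}

\begin{lemma}\label{lem:bessel}
Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_0$, and put $\alpha_k=2\kappa/(\kappa^2+j_k^2)$. Then
\[
A_n(\kappa)=\sum_{(k_1,\dots,k_n)\text{ distinct}}\alpha_{k_1}\cdots\alpha_{k_n}.
\]
Moreover, $A_n(\kappa)\le A(\kappa)^n$ and $A_n(\kappa)\le(\kappa/2)^n/n!$.
\end{lemma}

\begin{proof}
Let $B(s)=\sum_{m\ge0}s^m/(m!)^2$. The product formula for $J_0$ reads $B(s)=\prod_k(1+4s/j_k^2)$ \cite[\S15.41]{watson}. Termwise differentiation gives $(\kappa/2)^nB^{(n)}(\kappa^2/4)=I_n(\kappa)$. Taylor's formula, which here is Lommel's expansion, then yields
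\[
\sum_{n\ge0}A_n(\kappa)\frac{w^n}{n!}=\frac{B(\kappa^2/4+\kappa w/2)}{B(\kappa^2/4)}=\prod_k(1+\alpha_kw).
\]
Comparing coefficients proves the identity. Dropping the distinctness constraint proves the first inequality. The second follows from $(m+n)!\ge m!\,n!$ in the power series of $I_n$.
\end{proof}

We call the indices $k$, with masses $\alpha_k$, the \emph{channels} of a von Mises edge. The channels of a wrapped Cauchy edge are the points of $[0,\tau]$, with Lebesgue measure. In both cases the ordered $n$-tuples of distinct channels have total mass $\hat g_e(n)$.

\subsubsection{The Partition Function Is a Sum over Flows}

Each edge $uv$ gives two \emph{arcs}, $(u,v)$ and $(v,u)$. The arc $(u,v)$ has tail $u$, head $v$ and its own variable $x_{uv}$. A \emph{flow} is a vector $\un$ of nonnegative integers indexed by arcs, such that $n_{uv}n_{vu}=0$ on every edge and $\sum_vn_{uv}=\sum_vn_{vu}$ at every node $u$. We denote this last quantity by $N_u$, and define
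\[
\Xi(x)=\sum_{\text{flows }\un}x^{\un}\prod_{\text{arcs }(u,v)}\hat g_{uv}(n_{uv}),
\qquad \log\Xi(x)=\sum_{\un\ne0}c(\un)x^{\un}.
\]
The second series is formal for now, and its terms need not be flows.

\begin{lemma}\label{lem:flow}
The series $\Xi(x)$ converges absolutely when all $|x_{uv}|\le1$, and equals $\Xi$ at $x_{uv}=e^{-i\mu_{uv}}$.
\end{lemma}

\begin{proof}
Expand each kernel in its absolutely convergent Fourier series. Record the frequency $k$ on the edge $uv$ as $n_{uv}=\max(k,0)$ and $n_{vu}=\max(-k,0)$. Integration over $y_u$ keeps exactly the terms that are balanced at $u$.
\end{proof}

\section{Loop Corrections to the Tree Formula}\label{sec:loops}

\subsection{Conditions for Controlling the Loop Corrections}

Fix $0<\rho<1$. We work under two conditions.

\begin{condition}\label{cond:1}
For every node $u$ and every neighbor $a$ of $u$, we have $\sum_{v\ne a}t_{uv}\le\rho$.
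\end{condition}

A phase model of maximum degree $d$ and maximal coupling $\beta<\beta_d$ satisfies this with $\rho=(d-1)A(\beta)$.

\begin{condition}\label{cond:2}
The graph is connected, and some node $o$ has $\sum_vt_{ov}\le\rho$.
\end{condition}

The second condition is temporary. We remove it in Section~\ref{sec:main} by means of one wrapped Cauchy edge.

\subsection{Controlling the Coefficients of the Logarithm}

Define the \emph{cycle polynomial}
\[
Q(x)=\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{\text{arcs }(u,v)\text{ of }\mathcal C}t_{uv}x_{uv},
\]
where $\mathcal C$ ranges over collections of node-disjoint directed simple cycles of length at least three, and $|\mathcal C|$ is the number of cycles. Let $T(x)$ be the $p\times p$ matrix with entries $t_{uv}x_{uv}$.

\begin{lemma}[Comparison Principle]\label{lem:compare}
On every graph,
\[
\log\Xi(x)\;\preceq\;-\log Q(x)\;\preceq\;\sum_{\ell\ge1}\frac1\ell\operatorname{tr}T(x)^\ell .
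\]
\end{lemma}

\begin{proof}
We construct a polymer model with $\cZ_1=\Xi(x)$ and $\cZ_{-1}=Q(x)$.

A \emph{marked arc} is an arc together with a channel of its edge and a time in $[0,1]$. Let $\nu$ be the measure on marked arcs that, over each arc, is the product of the channel measure and Lebesgue measure. Two marked arcs \emph{conflict} in the following cases:
\begin{enumerate}
\item[(C1)] their arcs are opposite;
\item[(C2)] they have the same arc and the same channel;
\item[(C3)] they have the same tail and different heads, and the one with the smaller head has the later time.
\end{enumerate}
A polymer of length $\ell$ is a conflict-free tuple of $\ell$ marked arcs that traces a closed walk. These polymers carry the measure $\nu^{\otimes\ell}/\ell$, and the monomial of a polymer is the product of the variables of its arcs. Two polymers are compatible if no marked arc of one conflicts with a marked arc of the other.

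For a tuple $\mathbf a=(a_1,\dots,a_N)$ of marked arcs, let $\Pi(\mathbf a)$ be the set of permutations $\pi$ of $\{1,\dots,N\}$ such that the head of $a_l$ is the tail of $a_{\pi(l)}$ for every $l$. Then
\begin{equation}
\cZ_\sigma=\sum_{N\ge0}\frac1{N!}\int\mathbf 1\{\mathbf a\text{ is conflict-free}\}\;x^{\mathbf a}\sum_{\pi\in\Pi(\mathbf a)}\sigma^{\mathrm{cyc}(\pi)}\,d\nu^{\otimes N}(\mathbf a), \label{eq:perm}
\end{equation}
where $\mathrm{cyc}(\pi)$ is the number of cycles of $\pi$. Indeed, the cycles of a fixed $\pi$ split $\mathbf a$ into compatible polymers, and there are $N!/\prod_\ell\ell^{m_\ell}m_\ell!$ permutations with $m_\ell$ cycles of length $\ell$ for each $\ell$.

If $\mathbf a$ contributes to \eqref{eq:perm}, its arc multiplicities $\un$ are balanced at every node, and by (C1) they form a flow. For a given flow, the measure of the conflict-free tuples, divided by $N!$, is
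\begin{equation}
\frac1{\prod_{(u,v)}n_{uv}!}\;\prod_{(u,v)}\hat g_{uv}(n_{uv})\;\prod_u\frac{\prod_vn_{uv}!}{N_u!}
=\frac{\prod_{(u,v)}\hat g_{uv}(n_{uv})}{\prod_uN_u!}. \label{eq:mass}
\end{equation}
The first factor comes from assigning arcs to positions. The second comes from (C2) and Lemma~\ref{lem:bessel}. The third is the probability that the uniform times at each tail are sorted by head, as (C3) requires.

A permutation in $\Pi(\mathbf a)$ matches the incoming and outgoing arcs at each node, so $|\Pi(\mathbf a)|=\prod_uN_u!$. With \eqref{eq:mass}, this proves $\cZ_1=\Xi(x)$.

Now let $\sigma=-1$. If $a_l$ and $a_{l'}$ have the same tail and $l\ne l'$, then $\pi\mapsto(l\;l')\circ\pi$ is a bijection of $\Pi(\mathbf a)$ that changes $\mathrm{cyc}(\pi)$ by one. The inner sum in \eqref{eq:perm} then vanishes. Only flows with all $N_u\le1$ remain, and these are the collections $\mathcal C$. By \eqref{eq:mass} each of their arcs has weight $t_{uv}$, so $\cZ_{-1}=Q(x)$. Proposition~\ref{prop:mayer} gives the first inequality.

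Finally, $Q$ is also $\cZ_{-1}$ for the model whose polymers are the directed simple cycles of length at least three, with mass $\prod t_{uv}$, compatible when node-disjoint. Adding the cycles of length two turns $Q$ into $\det(I-T(x))$. The second inequality follows from Proposition~\ref{prop:mayer} and $-\log\det(I-T)=\sum_\ell\operatorname{tr}T^\ell/\ell$.
\end{proof}

Note that $Q$ involves only the first Fourier coefficient of each kernel, and that it has no cycles of length two. These two features produce the factors $A(\beta)$ and $d-1$ in \eqref{eq:threshold}.

\subsection{Positivity of the Cycle Polynomial}

\begin{lemma}\label{lem:positive}
For any nonnegative weights $t_e$ satisfying Conditions~\ref{cond:1} and~\ref{cond:2}, we have $Q(1,\dots,1)\ge(1-\rho)^p$.
\end{lemma}

\begin{proof}
Join $o$ to a new node outside $V$ by an edge of weight zero. Condition~\ref{cond:1} still holds at every node of $V$, and every nonempty $U\subseteq V$ now contains a node $u$ with a neighbor $a\notin U$. Let $Q_U$ be the value of $Q(1,\dots,1)$ for the graph induced on $U$, with $Q_\emptyset=1$. For such $U,u,a$, define
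\[
S_U(a,u)=\sum t_{v_0v_1}\cdots t_{v_{k-1}v_k}\,t_{v_kb}\;Q_{U\setminus\{v_0,\dots,v_k\}}.
\]
The sum is over simple paths $u=v_0,\dots,v_k$ in $U$ and neighbors $b\notin U$ of $v_k$, omitting the term with $k=0$ and $b=a$. We show by induction on $|U|$ that $Q_U>0$ and
\begin{equation}
Q_U\ge S_U(a,u)+(1-\rho)Q_{U'},\qquad U'=U\setminus\{u\}. \label{eq:induct}
\end{equation}

Let $L$ be the sum of $Q_{U\setminus\gamma}\prod_{e\in\gamma}t_e$ over the directed simple cycles $\gamma$ in $U$ that pass through $u$ and have length at least three. Then $Q_U=Q_{U'}-L$. Consider the sum of $t_{uv}S_{U'}(u,v)$ over the neighbors $v\in U'$ of $u$. Its terms with $b=u$ are exactly those of $L$, because the omitted term is the cycle of length two. Its other terms are exactly those of $S_U(a,u)$ with $k\ge1$. Therefore
\begin{align}
S_U(a,u)+L&=\sum_{b\notin U,\;b\ne a}t_{ub}\,Q_{U'}+\sum_{v\in U'}t_{uv}\,S_{U'}(u,v)\nonumber\\
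&\le\sum_{v\ne a}t_{uv}\,Q_{U'}\label{eq:pos1}\\
&\le\rho\,Q_{U'},\label{eq:pos2}
\end{align}
where \eqref{eq:pos1} follows from \eqref{eq:induct} for $U'$, and \eqref{eq:pos2} from Condition~\ref{cond:1}. Substituting $L=Q_{U'}-Q_U$ proves \eqref{eq:induct}. By the induction hypothesis $S_U(a,u)\ge0$, so $Q_U\ge(1-\rho)Q_{U'}>0$. Removing the nodes one at a time gives the lemma.
\end{proof}

\begin{lemma}\label{lem:converge}
Under Conditions~\ref{cond:1} and~\ref{cond:2}, $\log\Xi=\sum_{\un}c(\un)\cos\langle\un,\mu\rangle$, and for every $L\ge0$,
\begin{equation}
\sum_{|\un|\ge L}|c(\un)|\le p\,\rho^{L/2}\log\frac1{1-\sqrt\rho}. \label{eq:tail}
\end{equation}
\end{lemma}

\begin{proof}
Let $q(z)=Q(z,\dots,z)$. Lemma~\ref{lem:positive}, applied to the weights $zt_e$, gives $q(z)\ge(1-z\rho)^p$ for $0\le z<1/\rho$. By Lemma~\ref{lem:compare}, the Taylor series of $-\log q$ has nonnegative coefficients. By Pringsheim's theorem its radius of convergence, if finite, is a singular point, so this radius is at least $1/\rho$. Taking $z=\rho^{-1/2}$ and using Lemma~\ref{lem:compare} again,
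\[
\sum_{\un}|c(\un)|\rho^{-|\un|/2}\le-\log q(\rho^{-1/2})\le p\log\frac1{1-\sqrt\rho}.
\]
This proves \eqref{eq:tail}. By absolute convergence and Lemma~\ref{lem:flow}, the exponential of $\sum c(\un)e^{-i\langle\un,\mu\rangle}$ is $\Xi$. Reversing all arcs preserves the real number $c(\un)$ and negates $\langle\un,\mu\rangle$, so the sines cancel.
\end{proof}

Every nonzero flow contains a cycle, so $c(\un)=0$ when $|\un|$ is less than the girth. Hence \eqref{eq:tail} also shows that the error per node of the tree formula is exponentially small in the girth, uniformly in the offsets.

\subsection{Evaluating the Series}

\begin{lemma}\label{lem:evaluate}
Under Conditions~\ref{cond:1} and~\ref{cond:2}, for $\epsilon,\epsilon'\in(0,1/2)$, a randomized algorithm computes $\log\Xi$ within $\epsilon$, with failure probability $\epsilon'$, in time $(p/\epsilon)^{O(1)}\log(1/\epsilon')$. If all degrees are at most $d$, where $d\ge2$, a deterministic algorithm does so in time $(p/\epsilon)^{O(\log d)}$. The implied constants depend only on $\rho$.
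\end{lemma}

\begin{proof}
By \eqref{eq:tail}, the terms of degree above some $L=O(\log(p/\epsilon))$ contribute at most $\epsilon/2$. Let $W(\un)$ be the number of closed walks, with a specified starting point, whose arc multiplicities are $\un$. Lemma~\ref{lem:compare} gives $|c(\un)|\le W(\un)t^{\un}$. Hence the terms of degree $\ell$ sum to
\begin{equation}
\sum_{\text{closed walks }w\text{ of length }\ell}t^{\un}\,b(w),\qquad
b(w)=\frac{c(\un)\cos\langle\un,\mu\rangle}{W(\un)\,t^{\un}}\in[-1,1], \label{eq:walks}
\end{equation}
where $\un$ is the multiplicity vector of $w$.

Each $b(w)$ can be computed in $2^{O(\ell)}$ operations, because there are at most $2^\ell$ vectors $\uk\le\un$. Indeed, if $\xi(\uk)$ denotes the explicit coefficient of $x^{\uk}$ in $\Xi(x)$, then differentiating the logarithm gives the recursion
\[
|\un|\,\xi(\un)=\sum_{0\ne\uk\le\un}|\uk|\,c(\uk)\,\xi(\un-\uk).
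\]
Similarly, $W(\un)$ is found by dynamic programming over the starting node, the current node and the vector $\uk$ of arcs already used. The deterministic algorithm enumerates the at most $pd^\ell$ walks in \eqref{eq:walks}, for each $\ell\le L$.

For the randomized algorithm, note that $\sum_vt_{uv}\le\rho+1<2$. Start at a uniform node and take $\ell$ steps, moving from $u$ to $v$ with probability $t_{uv}/2$ and aborting with the remaining probability. Return $p2^\ell b(w)$ if the result is a closed walk $w$ of length $\ell$, and zero otherwise. This estimate of \eqref{eq:walks} is unbiased and bounded by $p2^L$. By Hoeffding's inequality, $O(p^24^LL^2\epsilon^{-2}\log(2L/\epsilon'))$ repetitions give error at most $\epsilon/(2L)$ with probability at least $1-\epsilon'/L$. A union bound over $\ell$ completes the proof.
\end{proof}

\section{Synchronized Networks Above the Threshold}\label{sec:sync}

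In this section we fix $d\ge3$ and $\beta>\beta_d$, and abbreviate $A=A(\beta)$, so that $(d-1)A>1$. We construct networks of maximum degree $d$ that behave like single oscillators. We then show how to connect them, and identify a hard problem for them to encode.

\subsection{Amplification of a Weak Field on a Tree}

Consider a finite rooted tree with couplings $\beta$, zero offsets and fields $h_v\ge0$, as in Proposition~\ref{prop:ginibre}. Let $m_v$ be the value of $\E[\cos Y_v]$ in the model on the subtree rooted at $v$.

\begin{lemma}\label{lem:tree}
Let $S_v$ be the sum of $m_w$ over the children $w$ of $v$. Then $m_v\ge AS_v\exp(-e^\beta S_v)$.
\end{lemma}

\begin{proof}
Let $m_w(n)$ be the value of $\E[\cos nY_w]$ in the subtree rooted at $w$. In its own subtree, $Y_v$ has density proportional to $e^{h_v\cos\theta}\prod_w\varphi_w(\theta)$, where
\[
\varphi_w(\theta)=1+2\sum_{n\ge1}A_n(\beta)\,m_w(n)\cos n\theta
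\]
is the convolution of the law of $Y_w$ with the kernel \eqref{eq:fourier}.

By induction, all these functions are even, are nonincreasing on $[0,\pi]$, and have nonnegative Fourier coefficients. Only the monotonicity of a convolution needs comment. A nonnegative function with the first two properties is a mixture of indicators of intervals $[-s,s]$, and the overlap of two intervals on the circle is nonincreasing in the distance between their centers. The same mixture representation and the bound $|\sin ns|\le n\sin s$ on $[0,\pi]$ give $m_w(n)\le m_w$.

By Proposition~\ref{prop:ginibre} we may assume $h_v=0$. Then $m_v$ is the ratio of the first to the zeroth Fourier coefficient of $\prod_w\varphi_w$. Since all coefficients are nonnegative, the first is at least $AS_v$. The zeroth is at most $\prod_w\varphi_w(0)\le\prod_w(1+e^\beta m_w)$, because $2\sum_{n\ge1}A_n(\beta)\le e^\beta$ by \eqref{eq:fourier}.
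\end{proof}

\subsection{Networks with a Macroscopic Phase}

A \emph{gadget} is a phase model of maximum degree at most $d$, with couplings $\beta$ and zero offsets, together with $N$ distinguished nodes of degree $d-1$ called \emph{terminals}. Its mean resultant is
\[
R=\frac1N\sum_{\text{terminals }v}e^{iY_v}.
\]
The law of $R$ is invariant under rotations.

\begin{lemma}\label{lem:gadget}
There is $r_*\in(0,1]$ with the following property. For every $\eta\in(0,r_*)$ there are $c_\eta>0$ and a sequence of gadgets with $N\to\infty$ such that
\[
\PP(|R|>r_*+\eta)\le e^{-c_\eta N},\qquad \PP\big(\big||R|-r_*\big|\le\eta\big)=e^{-o(N)}.
\]
\end{lemma}

\begin{proof}
Choose $a<A$ with $(d-1)a>1$, and an integer $k$ with $a^k(d-2)(d-1)^{k-1}\ge2$. By Lemma~\ref{lem:tree}, there is $c>0$ such that $m_v\ge\min(c,aS_v)$ whenever $S_v\le d$. In a tree of maximum degree at most $d$, iterating this bound gives
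\begin{equation}
m_v\ge\min\Big(ca^k,\;a^k\sum_wm_w\Big), \label{eq:iterate}
\end{equation}
where $w$ ranges over the descendants $k$ generations below $v$.

For each $g$, take a $d$-regular graph of girth at least $g$ \cite{erdos}. Delete a maximal set of edges whose pairwise distances exceed $2k$, and let their endpoints be the terminals. By maximality, every node is within distance $2k+1$ of a terminal, and a shortest path to the set of terminals uses no deleted edge. In particular, $N\to\infty$ as $g\to\infty$.

Put a field $h>0$ on every terminal. We claim that $\E[\cos Y_u]\ge ca^k$ for all terminals $u$, once $g$ is large in terms of $h$. Choose $K\ge1$ with $2^KA(h)A^{4k+3}\ge ca^k$, and keep only the ball of radius $Kk+4k+3$ around $u$. By Proposition~\ref{prop:ginibre} this can only decrease $\E[\cos Y_u]$. For large $g$ the ball is a tree, which we root at $u$.

A node $v$ at depth $Kk$ has a descendant $2k+2$ generations below it, and so has a terminal descendant at most $4k+3$ generations below it. Keeping only the path to that terminal and the field there gives $m_v\ge A(h)A^{4k+3}$.

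Next let $v$ have depth less than $Kk$. There is at most one terminal among $v$ and its first $k$ generations of descendants. Two of them would be within distance $2k$, so they would be the ends of one deleted edge and would close a short cycle. Hence the sum in \eqref{eq:iterate} has at least $(d-2)(d-1)^{k-1}$ terms. It follows that the smallest $m_v$ at depth $jk$ is at least the minimum of $ca^k$ and twice the smallest $m_w$ at depth $(j+1)k$. Applying this $K$ times proves the claim.

Now return to zero field and let $\Lambda(h)=N^{-1}\log\E[e^{hN\Re R}]$. This function is convex and nonnegative, and the claim says that $\Lambda'(h)\ge ca^k$ for large $g$. Using the claim at $h/2$, we find that for each $h>0$ and all large $g$,
\begin{equation}
\Lambda(h)\ge r_0h,\qquad r_0=ca^k/2. \label{eq:kink}
\end{equation}
Let $r_*$ be the infimum of the numbers $r>0$ for which $\limsup_gN^{-1}\log\PP(|R|\ge r)<0$. Clearly $r_*\le1$. For any such $r$ there is $h>0$ with $\PP(|R|\ge r)\le e^{-hN}$ for large $g$. Then $\E[e^{hN\Re R}]\le e^{hNr}+1$, and \eqref{eq:kink} forces $r\ge r_0$. Thus $r_*\ge r_0>0$.

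The first assertion of the lemma now holds for large $g$ by the definition of $r_*$. The same definition gives $\PP(|R|\ge r_*-\eta)=e^{-o(N)}$ along a subsequence. Subtracting the first probability proves the second assertion.
\end{proof}

\subsection{Connecting Two Networks}

Fix an integer $q\ge1$ and let $n=\lfloor N/(2q)\rfloor$. An ordering of the terminals splits its first $2qn$ entries into disjoint lists $(u_{j,l})_{l\le n}$ and $(v_{j,l})_{l\le n}$, for $j=1,\dots,q$. For independent samples $Y,Y'$ of the gadget, with mean resultants $R,R'$, put
\[
D_j=\sum_{l=1}^n\exp\big(i(Y'_{v_{j,l}}-Y_{u_{j,l}})\big)-n\overline RR'.
\]

\begin{lemma}\label{lem:wire}
For every gadget with $N\ge2q$ and every $s\in(0,1]$, there is an ordering such that $\E[e^{s|D_j|}]\le4qe^{4+32s^2N}$ for all $j$.
\end{lemma}

\begin{proof}
Fix $Y,Y'$ and choose the ordering uniformly at random. Each summand of $D_j$ has mean within $2/(N-1)$ of $\overline RR'$, so $|\E D_j|\le2$. A transposition of the ordering changes $D_j$ by at most $4$. If $X$ is one of $\pm\Re D_j,\pm\Im D_j$, revealing the ordering one entry at a time therefore gives a martingale with increments bounded by $4$. The Azuma-Hoeffding bound yields $\E[e^{2sX}]\le e^{4+32s^2N}$. Moreover, $e^{s|D_j|}$ is at most the sum of the four values of $e^{2sX}$. Sum over $j$, average over $Y,Y'$, and select an ordering that does at least as well as the average.
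\end{proof}

\subsection{Hardness of Finding the Best Phase Pattern}

For a graph $H$ with $p_0$ nodes and offsets $\psi_{ab}$, let
\[
\OPT(H)=\max_\theta\sum_{ab\in E(H)}\cos(\theta_b-\theta_a-\psi_{ab}).
\]
Maximizing such forms is known to be NP-hard \cite{zhang}. We need a gap version on graphs of bounded degree.

\begin{lemma}\label{lem:opt}
There are constants $\Delta$ and $\delta_0>0$ such that approximating $\OPT(H)$ within $\delta_0p_0$ is NP-hard for graphs of maximum degree at most $\Delta$ with offsets in $\{0,\pm\pi/2,\pi\}$.
\end{lemma}

\begin{proof}
For some $\delta_1>0$, it is NP-hard to approximate the maximum cut of a cubic graph $G_0$ on $k$ nodes within $\delta_1k$ \cite{alimonti}. On the same nodes, construct in polynomial time an expander $\mathcal X$ of bounded degree \cite[Section 2]{dinur}. For an absolute constant $\lambda>0$, it satisfies $\sum_{ab\in\mathcal X}|\xi_a-\xi_b|^2\ge\lambda\sum_a|\xi_a-\xi_{\mathrm{av}}|^2$ for all complex numbers $\xi_a$ with average $\xi_{\mathrm{av}}$.

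Write $\zeta_a=e^{i\theta_a}$. The objective of $H$ contains $-\Re(\overline{\zeta_a}\zeta_b)$ for each edge of $G_0$. For each edge $ab$ of $\mathcal X$ and each choice of sign, we add $K$ new nodes $w$, each contributing $\Re(\overline{\zeta_w}(\zeta_a\pm i\zeta_b))$. Maximizing over these nodes gives $K$ times
\[
|\zeta_a+i\zeta_b|+|\zeta_a-i\zeta_b|=\Big(4+2\sqrt{4-|\zeta_a^2-\zeta_b^2|^2}\Big)^{1/2}\le2\sqrt2-\frac{|\zeta_a^2-\zeta_b^2|^2}{12}.
\]
Taking every $\zeta_a\in\{\pm1\}$ shows that $\OPT(H)$ is at least
\[
F=2\sqrt2K|E(\mathcal X)|+2\,\mathrm{MaxCut}(G_0)-3k/2.
\]

Conversely, rotate any phase pattern so that the numbers $\xi_a=\zeta_a^2$ have $\xi_{\mathrm{av}}\ge0$. Let $r_a$ be the distance from $\zeta_a$ to $\{\pm1\}$. Then $r_a\le|\xi_a-1|\le2|\xi_a-\xi_{\mathrm{av}}|$. Rounding to $\pm1$ changes the terms from $G_0$ by at most $3\sum_ar_a$. The value of the pattern is therefore at most
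\[
F+\sum_a\Big(3r_a-\frac{K\lambda}{48}r_a^2\Big)\le F+\frac{108k}{K\lambda}.
\]
Choose a constant $K\ge108/(\lambda\delta_1)$. Then $H$ has bounded degree and $O(k)$ nodes, and knowing $\OPT(H)$ within $\delta_1k$ determines the maximum cut within $\delta_1k$.
\end{proof}

\section{Main Theoretical Results}\label{sec:main}

\begin{theorem}\label{thm:alg}
Fix $\rho<1$. There is an FPRAS for the partition function of every phase model \eqref{eq:model}, with arbitrary offsets and degrees, in which
\[
\sum_{v:\;uv\in E,\;v\ne a}A(\kappa_{uv})\le\rho\qquad\text{for every node $u$ and every neighbor $a$ of $u$.}
\]
If the degrees are bounded, there is an FPTAS. In particular, for every $d\ge3$ and $\beta<\beta_d$, there is an FPTAS for all phase models with maximum degree at most $d$ and couplings at most $\beta$.
\end{theorem}

\begin{proof}
By \eqref{eq:ZXi} it suffices to approximate $\Xi$. This factors over connected components, which we treat separately with accuracy $\epsilon/p$, and it equals $1$ on trees. So assume that $G$ is connected and has at least two edges. Condition~\ref{cond:1} holds, and it remains to remove Condition~\ref{cond:2}.

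Fix an edge $e$. It meets another edge, so $A(\kappa_e)\le\rho$ and $\kappa_e$ is bounded in terms of $\rho$. Let $\tau=(1-\rho)/2$. Let $F(\psi)$ be the value of $\Xi$ when $e$ is given the wrapped Cauchy kernel with parameter $\tau$ and offset $\psi$. This model satisfies both conditions with $\rho+\tau<1$ in place of $\rho$, where $o$ is an end of $e$. Thus Lemma~\ref{lem:evaluate} applies to $F(\psi)$.

Define the real function $h(\psi)=\sum_{n\in\mathbb Z}A_{|n|}(\kappa_e)\tau^{-|n|}e^{in\psi}$. By the last bound in Lemma~\ref{lem:bessel}, $h$ and $h'$ are bounded in terms of $\rho$. The von Mises kernel of $e$ is the convolution of $h$ with the wrapped Cauchy kernel, and $\Xi$ is linear in each kernel. Hence
\begin{equation}
\Xi=\frac1{2\pi}\int_{-\pi}^{\pi}h(\psi-\mu_e)F(\psi)\,d\psi. \label{eq:mixture}
\end{equation}
Let $\Xi_0$ be the value of $\Xi$ when $e$ is deleted. Pointwise bounds on the kernels give $\Xi\ge e^{-2\kappa_e}\Xi_0$ and $|F|+|F'|\le C\,\Xi_0$, with $C$ depending only on $\rho$. Replace \eqref{eq:mixture} by a Riemann sum with $J$ equally spaced points, and compute each value of $F$ with relative error $1/J$. The total error is $O(\Xi/J)$, so $J=O(1/\epsilon)$ suffices. In the randomized case, give each call failure probability $1/(4pJ)$.
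\end{proof}

\begin{theorem}\label{thm:hard}
Let $d\ge3$, $\beta>\beta_d$ and $\mu_0>0$. There is $\delta>0$ such that approximating $\log Z$ within $\delta p$ is NP-hard for phase models with $p$ nodes and maximum degree at most $d$. This holds even when every coupling equals $\beta$ and every offset satisfies $|\mu_{uv}|\le\mu_0$.
\end{theorem}

\begin{proof}
Let $H$ be an instance of Lemma~\ref{lem:opt}. Orient its edges, and greedily color them with $q=2\Delta$ colors so that each color class is a matching. We will choose a small $\eta$, then a large integer $L$, then a large gadget from Lemma~\ref{lem:gadget}, all independently of $H$. Put $\varepsilon=2A(\beta)^L$. We require $L\ge\pi/\mu_0$, $2q\varepsilon\le1$ and $2\varepsilon\le c_\eta$, and we order the terminals as in Lemma~\ref{lem:wire} with $s=2q\varepsilon$. Constants implied by $O(\cdot)$ depend only on $d$ and $\beta$. Terms $o(\cdot)$ refer to $N\to\infty$ with $\eta$ fixed, and are uniform in $H$.

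\emph{Construction.} Take one copy of the gadget for each node of $H$. For an edge $(a,b)$ of color $j$ and each $l\le n$, join $u_{j,l}$ in copy $a$ to $v_{j,l}$ in copy $b$ by a new path of $L$ edges. Give these edges coupling $\beta$ and offset $\psi_{ab}/L$. Each terminal receives at most one path, so the model meets the degree and offset requirements.

Suppose the end phases of such a path differ by $\theta+\psi_{ab}$. Integrating out its interior gives $(2\pi)^{L-1}I_0(\beta)^L$ times
\[
1+2\sum_{k\ge1}A_k(\beta)^L\cos k\theta=\exp\big(\varepsilon\cos\theta+O(\varepsilon^2)\big),
\]
where we used $A_k(\beta)^L\le(\varepsilon/2)^k$ from Lemma~\ref{lem:bessel}. Let $Z_0$ be the product of these path constants and the partition functions of all the copies. With expectation taken over independent copies,
\begin{equation}
\log\frac Z{Z_0}=\log\E\big[e^{\varepsilon(X+D)}\big]+O(\varepsilon^2Np_0), \label{eq:reduce}
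\end{equation}
where
\[
X=n\sum_{(a,b)}\Re\big(e^{-i\psi_{ab}}\overline{R_a}R_b\big),\qquad D=\sum_{(a,b)}\Re\big(e^{-i\psi_{ab}}D_{ab}\big),
\]
and $D_{ab}$ is the variable $D_j$ of Lemma~\ref{lem:wire} for the copies $a,b$ and the color $j$ of their edge.

\emph{The term $D$.} Within one color class the variables $D_{ab}$ are independent. H\"older's inequality over the colors, followed by Lemma~\ref{lem:wire}, gives
\begin{equation}
\log\E\big[e^{2\varepsilon|D|}\big]\le\frac1q\sum_{(a,b)}\log\E\big[e^{2q\varepsilon|D_{ab}|}\big]=O\big((1+\varepsilon^2N)p_0\big). \label{eq:D}
\end{equation}

\emph{The term $X$.} We claim that for $0<s\le c_\eta$,
\begin{equation}
\log\E\big[e^{sX}\big]=snr_*^2\,\OPT(H)+O(s\eta Np_0)+o(N)p_0. \label{eq:X}
\end{equation}
For the upper bound, let $B$ be the number of copies with $|R_a|>r_*+\eta$. Setting their $R_a$ to zero changes $X$ by at most $n\Delta B\le NB$. Since $X$ is real-affine in each $R_a$, its maximum over a product of discs is attained on their boundary circles. Thus $X\le n(r_*+\eta)^2\OPT(H)+NB$. Here $\OPT(H)\le\Delta p_0$, and $\E[e^{sNB}]\le2^{p_0}$ by Lemma~\ref{lem:gadget}.

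For the lower bound, let $\theta$ attain $\OPT(H)$. By rotation invariance and Lemma~\ref{lem:gadget}, each of the independent events $|R_a-r_*e^{i\theta_a}|\le2\eta$ has probability at least $(\eta/\pi)e^{-o(N)}$. When all of them occur, $X\ge nr_*^2\OPT(H)-O(\eta Np_0)$. This proves \eqref{eq:X}.

\emph{Conclusion.} Two applications of the Cauchy-Schwarz inequality give
\[
2\log\E\big[e^{\varepsilon X/2}\big]-\log\E\big[e^{-\varepsilon D}\big]\le\log\E\big[e^{\varepsilon(X+D)}\big]\le\tfrac12\log\E\big[e^{2\varepsilon X}\big]+\tfrac12\log\E\big[e^{2\varepsilon D}\big].
\]
The leading term of \eqref{eq:X} is linear in $s$, so it is the same in both bounds. Combining \eqref{eq:reduce}, \eqref{eq:D} and \eqref{eq:X},
\[
\left|\frac{\log(Z/Z_0)}{\varepsilon nr_*^2}-\OPT(H)\right|\le\Big(O(\eta+\varepsilon)+\frac{o(1)}\varepsilon\Big)p_0.
\]
Choose $\eta$, then $L$, then $N$, so that the right side is at most $\delta_0p_0/3$.

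The gadget and its ordering are now fixed finite objects. The construction therefore takes polynomial time, and $p$ is at most a constant multiple of $p_0$. Fixed rational approximations to $\varepsilon r_*^2$, the path constant and the partition function of the gadget add an error of at most $\delta_0p_0/3$. For small enough $\delta$, so does an error of $\delta p$ in $\log Z$. The theorem follows from Lemma~\ref{lem:opt}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the conclusion of Theorem~\ref{thm:hard} fails at $\beta=\beta_d$. Multiplying all couplings by $1-\eta$ changes $\log Z$ by at most $\eta\beta dp/2$ and brings the model within Theorem~\ref{thm:alg}. Thus, if $\mathrm P\ne\mathrm{NP}$, the log-likelihood per node can be approximated to every fixed accuracy in polynomial time if and only if $\beta\le\beta_d$.

\begin{corollary}[Hypothesis Testing]
Consider phase models with maximum degree at most $d\ge3$ and couplings at most $\beta$. If $\beta<\beta_d$, the log-likelihoods of $n$ independent observations under $M$ given models can be computed within $\epsilon$, deterministically, in time polynomial in $p$, $n$, $M$ and $1/\epsilon$. If $\beta>\beta_d$, it is NP-hard to decide which of two given models assigns the larger likelihood to one given observation.
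\end{corollary}

\begin{proof}
For the first statement, apply Theorem~\ref{thm:alg} to each model with accuracy $\epsilon/n$.

For the second, take a model from Theorem~\ref{thm:hard} and the observation $\vy=0$. Its log-likelihood ratio against the uniform law lies in $[-d\beta p,d\beta p]$, determines $\log Z$, and is unchanged if we add isolated nodes. Add a large constant multiple of $p$ such nodes, and let the second model consist of disjoint edges with coupling $\beta$ on the same node set. An edge with offset $0$ adds $\beta-\log I_0(\beta)>0$ to the ratio of the second model, and an edge with offset $\pi$ adds $-\beta-\log I_0(\beta)<0$. So this ratio can be placed within $O(1)$ of any point of the interval. Then $O(p)$ comparisons determine $\log Z$ within $O(1)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In this work, we showed that the worst-case difficulty of the likelihood of a multivariate phase model is governed by one number: the mean resultant length of an edge, multiplied by $d-1$. Below $1$, cycles contribute a convergent correction to the tree formula, and M-ary testing with the full model takes polynomial time. Above $1$, parts of the network can synchronize, and offsets between them encode a hard optimization problem. The offsets are essential to this hardness, since the model without them is tractable at every fixed coupling \cite{miao}.

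Numerically, $\beta_3\approx1.16$ and $\beta_4\approx0.71$, while $\beta_d\sim2/d$ for large $d$. The four-connected models with unit couplings in \cite{perley} lie above the threshold. Theorem~\ref{thm:hard} is a worst-case statement and does not say that those particular grids are hard. It does say that a guarantee for them must use more than their degree and coupling strength.

Three questions remain open. The exponent in our running times grows as $\rho\to1$, and we have not tested the algorithms numerically, so a practical method near the threshold is still needed. At $\beta=\beta_d$ we approximate only the log-likelihood per node, and we do not know whether an FPRAS exists there. Finally, our results do not provide a sampler, because conditioning on phases introduces external fields, which our analysis does not cover. It is natural to ask whether the Gibbs sampler used in \cite{perley} mixes rapidly for all offsets whenever $\beta<\beta_d$.

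\end{document}
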